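# Robust Allocation with Correlated Lognormal Durations: Dimension-Free Guarantees from a Gaussian Quantile Inequality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Value-at-risk; Lognormal durations; Extensible bin packing; Gaussian isoperimetry; First-order reliability method

## Abstract

Robust optimization replaces the value-at-risk of a cost by its worst case over an uncertainty set. We bound the error of this substitution for the log-ellipsoidal sets proposed by Sagnol et al. for operating room allocation. The radius is the one-dimensional normal quantile $r=\Phi^{-1}(1-\alpha)$, with $\alpha<1/2$.

The main result concerns an arbitrary convex function of a standard Gaussian vector. Its $(1-\alpha)$-quantile exceeds its maximum over the ball of radius $r$ by at most a dyadic sum that measures the effect of Gaussian smoothing on the function. The dimension does not appear. If the Laplacian is at most $L$, the excess is at most $L\log(1+r)+O(L)$, and the leading constant is optimal.

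For jointly lognormal durations with log-variances at most $\sigma^2$ and arbitrary correlations, we deduce that: (i) the value-at-risk of every nonnegative weighted sum is within a factor $e^{O(\sigma^2)}(1+r/\sigma)^{\sigma^2/2}$ of its worst case, and the exponent is optimal; (ii) when opening costs cover regular time at the overtime rate, the robust allocation minimizes the value-at-risk of the total cost up to a factor $\exp(O(\sigma+\sigma^2\log(2+r)))$, for any number of jobs and rooms. The constants are universal but not optimized.

## 1 Introduction

Surgical durations are commonly modelled as lognormal, and a planner who assigns cases to operating rooms wants to control an upper quantile of the resulting cost. Building on [6], Sagnol et al. [16] proposed to minimize the worst cost over the exponential image of a Gaussian confidence ellipsoid. They solved this problem by cutting planes, and chose the radius with the aim of turning the robust value into a bound on the value-at-risk.

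This raises a basic question: how well does the worst case describe the quantile? For a linear function of Gaussian data the two coincide when the radius is $\Phi^{-1}(1-\alpha)$. This identity underlies the use of ellipsoids in robust optimization [2]. For lognormal data it fails. A set that contains the data with probability $1-\alpha$ is safe, but for $n$ independent durations its radius is of order $\sqrt n$. The much smaller radius used in [16] is not safe in general (Section 4.4).

We show that the one-dimensional radius remains appropriate in every dimension, provided that the robust value is multiplied by a safety factor. We also determine the size of this factor. The result is a special case of an inequality for all convex functions of Gaussian vectors (Theorems 3.1 and 3.2).

Sums of lognormal variables have been studied at least since Fenton's approximation [9]. Their tail asymptotics are known when the number of terms and the covariance are fixed [1, 10]. Comonotonic approximations give bounds in the convex order [14], and are still being refined [12]. In robust optimization, Tanaka et al. [18] recently gave a probabilistic guarantee for a different uncertainty set and independent lognormal parameters. In contrast, our estimates bound the quantile itself from both sides, uniformly in the number of terms, the covariance and the risk level.

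In structural reliability, replacing a quantile by a maximum over a ball is the first-order reliability method [11]. It is classical that this underestimates the risk when the safe region is convex. Breitung's correction [4] is asymptotic, in fixed dimension. Our theorems give a non-asymptotic error bound for this method in the convex case.

The standard dimension-free tool is Gaussian isoperimetry [3, 17], whose tightness for convex functions is studied in [19]. For a lognormal sum it yields the safety factor $e^{\sigma^2/2+\sigma r}$, which is exponential in $r$; ours is polynomial. Eldan [7] and Eldan and Ledoux [8] control related mean-field errors by the Gaussian width of the set of gradients. For the logarithm of a sum of $n$ independent lognormal variables of equal variance, this width is of order $\sigma\sqrt{\log n}$, whereas our bound does not depend on $n$. A logarithmic error also appears in the optimal vanishing viscosity rate of Chaintron and Daudin [5], with a coefficient proportional to the dimension. To our knowledge, no bound of the type of Theorems 3.1 and 3.2 was known.

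The proof transports the tail event along a flow that halves the radius, and compares its mass with that of a half-space. The idea of a monotone Gaussian-weighted quantity across scales is borrowed from Huisken's monotonicity formula [13]. No result of that theory is used.

Section 2 sets up the problem, and Section 3 proves the Gaussian inequalities. Section 4 applies them to lognormal durations and shows that the bounds are sharp. Section 5 treats makespan objectives, and Section 6 discusses the implications for planning. The proof of one technical lemma is deferred to the appendix.

## 2 Problem Formulation

Let $G$ be a standard Gaussian vector in $\mathbb R^N$, with law $\gamma$, and let $Z$ be a standard normal variable. We write $\Phi$ for the distribution function of $Z$, $\bar\Phi=1-\Phi$, and $B_r$ for the Euclidean ball of radius $r$ centred at the origin. The letter $C$ denotes a universal constant that may change from line to line. We set
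$$\mathrm{VaR}_\alpha(X)=\min\{t:\mathbb P[X\le t]\ge1-\alpha\}.$$
Throughout, $\alpha\in(0,1/2)$ and $r=\Phi^{-1}(1-\alpha)>0$.

There are $n$ jobs and $p$ machines. The durations are $d=d(G)$, where
$$d_j(w)=\exp(\mu_j+a_j^Tw),\qquad \|a_j\|\le\sigma .$$
This describes every jointly lognormal vector with log-variances at most $\sigma^2$. The uncertainty set is $\mathcal D_r=\{d(w):w\in B_r\}$. For independent durations it is the set used in [16].

An allocation $(x,z)\in\mathcal X$ consists of binary variables with $\sum_mx_{jm}=1$ and $x_{jm}\le z_m$. Machine $m$ has regular time $T_m\ge0$, opening cost $c^f_m\ge0$ and overtime rate $c^o_m>0$. The cost is
$$F(x,z;d)=\sum_m c^f_mz_m+c^o_m\Big(\sum_jx_{jm}d_j-T_m\Big)^+ .$$
We compare the problem of minimizing $\mathrm{VaR}_\alpha(F(x,z;d))$ with the robust problem
$$\min_{(x,z)\in\mathcal X}F^*(x,z),\qquad F^*(x,z):=\max_{d\in\mathcal D_r}F(x,z;d).\tag{1}$$

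For a convex function $g:\mathbb R^N\to\mathbb R$, define
$$M(g,r)=\max_{B_r}g,\qquad Q(g,r)=\mathrm{VaR}_{\bar\Phi(r)}(g(G)),\qquad \mathrm{gap}(g,r)=Q(g,r)-M(g,r).$$
The *smoothing modulus* of $g$ is
$$\omega_g(s)=\sup_w\big(\mathbb E\,g(w+sG)-g(w)\big)\in[0,\infty].$$
For $L>0$, let $\mathcal C(L)$ be the class of convex functions with $\omega_g(s)\le Ls^2/2$ for all $s>0$. By the heat equation, a convex function of class $C^2$ lies in $\mathcal C(L)$ if and only if its Laplacian satisfies $\Delta g\le L$.

## 3 Quantiles of convex functions

### 3.1 Main results

**Theorem 3.1.** *For every dimension $N$, every convex $g:\mathbb R^N\to\mathbb R$ and every $r>0$,*
$$0\le \mathrm{gap}(g,r)\le C\sum_{k\ge0:\ 2^k\le1+r}4^{-k}\,\omega_g(2^k).$$

For a norm, $\omega_g(s)=s\,\mathbb Eg(G)$, and we recover the classical concentration bound up to a constant. More generally, $\omega_g(s)/s$ is at most the Gaussian width of the set of subgradients of $g$, but it can be far smaller. For a quadratic modulus we obtain the sharp leading constant.

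**Theorem 3.2.** *Let $g\in\mathcal C(L)$ be $\ell$-Lipschitz, where $\ell=\infty$ is allowed. For $r>0$, put $K=\min(r^2,r\ell/L)$. Then*
$$0\le\mathrm{gap}(g,r)\le\frac L2\log(1+K)+CL .$$

### 3.2 Preliminary bounds

We use two published results.

- *Gaussian isoperimetry* [3, 17]: if $\gamma(S)\ge\Phi(u)$ and $a\ge0$, then $\gamma(S+B_a)\ge\Phi(u+a)$.
- *Kwapień's inequality* [15]: $\mathbb P[f(G)\le\mathbb Ef(G)]\ge1/2$ for every convex integrable $f$.

Let $\Lambda=\Phi'/\bar\Phi$, so that $1/\Lambda(u)=\int_0^\infty e^{-uv-v^2/2}dv$. For $u>0$, let $V_u$ have density $\Lambda(u)e^{-uv-v^2/2}$ on $(0,\infty)$. Differentiation and integration by parts give
$$\frac{\Lambda'(u)}{\Lambda(u)}=\mathbb EV_u=\Lambda(u)-u,\qquad \mathbb E[V_u(u+V_u)]=1,\qquad \mathbb E[V_u^2(u+V_u)]=2\,\mathbb EV_u.\tag{2}$$
Hence $\mathbb EV_u\le\min(1,1/u)$ and $\mathbb EV_u^2\le2/u^2$. Since $\Lambda$ is increasing and $\Lambda(0)>3/4$, we also have $\max(u,3/4)\le\Lambda(u)\le u+1$. Concavity of $\log\bar\Phi$ gives
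$$\bar\Phi(u+a)\le e^{-\Lambda(u)a}\,\bar\Phi(u)\qquad(a\in\mathbb R).\tag{3}$$
Together with isoperimetry, this shows that every $\ell$-Lipschitz function $f$ satisfies
$$\mathbb P[f(G)>Q(f,r)+a]\le e^{-a\Lambda(r)/\ell}\,\bar\Phi(r)\qquad(a\ge0).\tag{4}$$
We also use that $e^{-v}+e^{-1/v}\le\frac1{1+v}+\frac v{1+v}=1$ for $v>0$.

Three operations preserve the class $\mathcal C(L)$.

*Smoothing.* The functions $\mathbb Eg(\cdot+\epsilon G)$ are smooth, inherit every Lipschitz bound of $g$, and converge uniformly to $g$ as $\epsilon\to0$. Both $M$ and $Q$ are continuous for the uniform norm. It therefore suffices to prove bounds on gaps for smooth members of $\mathcal C(L)$.

*Rescaling.* Put $\tilde g(w)=g(2w)/4$. Then $\omega_{\tilde g}(s)=\omega_g(2s)/4$ and $M(\tilde g,r/2)=M(g,r)/4$. Lipschitz constants are halved.

*Truncation.* Suppose that $g$ is smooth and that $\|\nabla g\|\le\lambda$ at some point. Put
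$$g_\lambda(w)=\inf_v\big(g(v)+\lambda\|w-v\|\big).$$
This function is convex, $\lambda$-Lipschitz and at most $g$. It dominates every tangent plane of $g$ of slope at most $\lambda$, so it equals $g$ wherever $\|\nabla g\|\le\lambda$. It belongs to $\mathcal C(L)$: take expectations in $g_\lambda(w+sG)\le g(v+sG)+\lambda\|w-v\|$, and minimize over $v$.

**Lemma 3.3.** *Every convex $g$ satisfies $\mathrm{gap}(g,r)\ge0$. If $g\in\mathcal C(L)$ is $\ell$-Lipschitz, then $\mathrm{gap}(g,r)\le L/2+\sqrt{2Lr\ell}$.*

*Proof.* If $t<M(g,r)$, the closed convex set $\{g\le t\}$ misses a point of $B_r$. By strict separation, it lies in a half-space of measure less than $\Phi(r)$. This proves the first claim.

For the second, assume $M(g,r)=0$ and let $t\ge1$. By Kwapień's inequality, the set $S=\{w:g(tw)\le Lt^2/2\}$ has measure at least $1/2$. Thus $\gamma(S+B_r)\ge\Phi(r)$. For $w\in S$ and $v\in B_r$,
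$$g(w+v)\le\tfrac1t\,g(tw+v)+\big(1-\tfrac1t\big)g(v)\le \frac{Lt}2+\frac{r\ell}t .$$
Choose $t=1+\sqrt{2r\ell/L}$. □

The next lemma, proved in Appendix A, reduces the problem to functions of slope $O(1+r)$.

**Lemma 3.4.** *Let $g\in\mathcal C(1)$ be smooth, with $M(g,r)=0$, and put $\lambda=43(1+r)$. Then either $Q(g,r)\le24$, or $g_\lambda$ is defined and $Q(g,r)\le Q(g_\lambda,r)+129$.*

### 3.3 Transporting the tail

The following lemma is the core of the argument. It compares the tail at radius $r$ with the tail at radius $r/2$. Points of small slope are accounted for by a separate term.

**Lemma 3.5.** *Let $g\in\mathcal C(1)$ be smooth, with $g\le0$ on $B_r$. Let $b\ge4$ and $\lambda>0$, and put $h=g_\lambda$ and $\eta=8b/r^2+4b^2/(r\lambda)$. Then*
$$\frac{\mathbb P[g(G)>b]}{\bar\Phi(r)}\le\frac{\mathbb P[\tilde g(G)>b-\log2-\eta]+\mathbb P[\tilde h(G)>b/2]}{\bar\Phi(r/2)} .$$
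*The last probability is read as $0$ if $\|\nabla g\|>\lambda$ everywhere.*

*Proof.* For $0\le t\le\log2$, write $f^t(w)=e^{-2t}f(e^tw)$ and $\rho=re^{-t}$. Then $g^t\le0$ on $B_\rho$, $\Delta g^t\le1$, and $g^{\log 2}=\tilde g$.

*The flow.* At a point where $g^t(w)>1$, the gradient $y=\nabla g^t(w)$ is nonzero, because $g^t(0)\le0$. Set
$$\nu=\frac y{\|y\|},\qquad\delta=\frac{g^t(w)-1}{\|y\|}.$$
Convexity and $g^t(\rho\nu)\le0$ give
$$w^Ty\ge g^t(w)+\rho\|y\|,\qquad\text{that is,}\qquad w^T\nu\ge\rho+\delta+\frac1{\|y\|}.\tag{5}$$
Define the speed
$$c=c(\delta)=\frac{\rho\Lambda(\rho)}{\Lambda(\rho+\delta)}=\rho\,\mathbb Ee^{-\delta V_\rho}\in(0,\rho].$$
By (2), its derivative in $\delta$ is $c'=-c\,\mathbb EV_{\rho+\delta}$. Using also $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, we obtain
$$(\rho+\delta)c-c'=\rho\Lambda(\rho),\qquad c+\delta c'\ge0,\qquad \rho-c\ge\delta\Big(1-\frac2{\rho^2}-\frac\delta\rho\Big).\tag{6}$$

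We follow the differential equation $\dot w=-c\nu$, starting from a point with $g(w(0))>b$. Let $f$ be any differentiable convex function with $f\le0$ on $B_r$. Since $c\nu\in B_\rho$,
$$\frac d{dt}f^t(w(t))=\nabla f^t(w)^T(w-c\nu)-2f^t(w)\ge-f^t(c\nu)-f^t(w)\ge-f^t(w).\tag{7}$$
Thus $e^tf^t(w(t))$ is nondecreasing. Taking $f=g$ shows that $g^t(w(t))>b/2\ge2$. The speed is at most $r$, so the solution exists until time $\log2$. The flow maps the open set $\{g>b\}$ diffeomorphically onto a set $S$.

*The measure of $S$.* Let $H=\nabla^2g^t(w)\succeq0$. Then
$$\operatorname{div}\nu=\frac{\operatorname{tr}H-\nu^TH\nu}{\|y\|},\qquad \nu^T\nabla\delta=1-\frac{\delta\,\nu^TH\nu}{\|y\|}.$$
Along a trajectory, consider the Gaussian density at $w(t)$ multiplied by the Jacobian determinant of the flow. By Liouville's formula, (5) and (6), its logarithmic derivative is
$$c\,w^T\nu-\operatorname{div}(c\nu)\ \ge\ (\rho+\delta)c-c'+\frac{c(1-\operatorname{tr}H)+(c+\delta c')\,\nu^TH\nu}{\|y\|}\ \ge\ \rho\Lambda(\rho).$$
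The right-hand side equals $\frac d{dt}\log\bar\Phi(\rho)$. Integrating in $t$ and changing variables,
$$\gamma(S)\ge\frac{\bar\Phi(r/2)}{\bar\Phi(r)}\,\mathbb P[g(G)>b].\tag{8}$$

*The position of $S$.* Fix a trajectory. Suppose first that $\|\nabla g(e^{t_0}w(t_0))\|\le\lambda$ for some $t_0$. Let $f$ be the tangent plane of $g$ at $e^{t_0}w(t_0)$. Then $f\le h\le g$, and
$$e^{t_0}f^{t_0}(w(t_0))=e^{t_0}g^{t_0}(w(t_0))>b.$$
By (7), the endpoint satisfies $\tilde h\ge\tilde f>b/2$.

Otherwise $\|y\|\ge\lambda/2$ at all times. By (5) and (6),
$$\frac d{dt}g^t(w(t))\ge(\rho-c)\|y\|-g^t\ge-1-\frac{2(g^t-1)}{\rho^2}-\frac{(g^t-1)^2}{\rho\|y\|}.$$
Since $\rho\ge r/2$, this is at least $-1-\eta$ whenever $g^t\le b$. So the endpoint satisfies $\tilde g>b-\log2-\eta$.

We have shown that $S\subseteq\{\tilde g>b-\log2-\eta\}\cup\{\tilde h>b/2\}$. The lemma follows from (8). □

### 3.4 Halving the radius

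Put $A=86$. Call a triple $(g,r,\ell)$ *admissible* if $g\in\mathcal C(1)$ is $\ell$-Lipschitz and $0<\ell\le Ar$. Let $\Gamma(K)$ be the supremum of $\mathrm{gap}(g,r)$ over admissible triples with $r\ell=K$, in all dimensions. By Lemma 3.3,
$$0\le\Gamma(K)\le\tfrac12+\sqrt{2K}.\tag{9}$$

**Lemma 3.6.** *Let $(g,r,\ell)$ be admissible, with $g$ smooth and $r\ell=K$. Suppose that $0<J\le K$ and $b\ge4$ satisfy*
$$b\ge2\Gamma(J/4)+2,\qquad b\ge\mathrm{gap}(\tilde g,r/2)+\log2+\frac{8Ab}K+\frac{4b^2}J+\frac{A^2J}K .$$
*Then $\mathrm{gap}(g,r)\le b$.*

*Proof.* Assume $M(g,r)=0$, so that $Q(\tilde g,r/2)=\mathrm{gap}(\tilde g,r/2)$. Apply Lemma 3.5 with $\lambda=J/r\le\ell$, and put $v=K/(AJ)$. Since $r^2\ge K/A$, we have $\eta\le8Ab/K+4b^2/J$.

The second hypothesis gives $b-\log2-\eta\ge Q(\tilde g,r/2)+A/v$. We now use (4), together with $\Lambda(r/2)\ge r/2$ and $\ell\le Ar$, to get
$$\mathbb P[\tilde g(G)>b-\log2-\eta]\le e^{-1/v}\,\bar\Phi(r/2).$$

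If $h$ is defined, the triple $(\tilde h,r/2,\lambda/2)$ is admissible and $M(\tilde h,r/2)\le0$. Hence $Q(\tilde h,r/2)\le\Gamma(J/4)\le b/2-1$. By (4) and $r/\lambda=r^2/J\ge v$,
$$\mathbb P[\tilde h(G)>b/2]\le e^{-v}\,\bar\Phi(r/2).$$
As $e^{-v}+e^{-1/v}\le1$, Lemma 3.5 yields $\mathbb P[g(G)>b]\le\bar\Phi(r)$. □

We apply this lemma twice. The first application gives a logarithmic bound, which is then used in the second to obtain the sharp constant.

**Proposition 3.7.** *Let $C_0=33+11A+A^2$.*

*(a) Every admissible triple satisfies $\mathrm{gap}(g,r)\le\mathrm{gap}(\tilde g,r/2)+C_0$.*

*(b) For all $K>0$, we have $\Gamma(K)\le\frac12\log(1+K)+C$.*

*Proof.* (a) We may assume that $g$ is smooth. Let $K=r\ell$ and $b=\mathrm{gap}(\tilde g,r/2)+C_0\ge6$. If $b^2>8K$, then $b\ge\frac12+\sqrt{2K}$, and (9) applies.

Otherwise take $J=b^2/8\le K$. By (9), $2\Gamma(J/4)+2\le3+b/2\le b$. Moreover,
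$$\log2+\frac{8Ab}K+\frac{4b^2}J+\frac{A^2J}K\le1+\frac{64A}b+32+A^2\le C_0.$$
So Lemma 3.6 applies.

(b) The triple $(\tilde g,r/2,\ell/2)$ is admissible, so (a) gives $\Gamma(K)\le\Gamma(K/4)+C_0$. With (9), we obtain $\Gamma(K)\le C_1\log(2+K)$ for a universal $C_1\ge1$. Define
$$\epsilon=\frac1{8C_1},\qquad U(K)=\max\big(\Gamma(K),\tfrac12\log K\big),$$
and take
$$J=K^\epsilon,\qquad b=U(K/4)+\log2+K^{-\epsilon/2}.$$
As $K\to\infty$, we have $\frac12\log K\le b=O(\log K)$ and $2\Gamma(J/4)+2\le\frac14\log K+O(1)$. The three fractions in Lemma 3.6 sum to $O(K^{-\epsilon}\log^2K)$. Hence the hypotheses of that lemma hold for all $K$ above a universal $K_0\ge4$, and
$$U(K)\le U(K/4)+\log2+K^{-\epsilon/2}\qquad(K\ge K_0).$$
Iterate until the argument falls below $K_0$, where (9) applies. The terms $\log2$ contribute at most $\frac12\log K$. The remaining terms form a bounded geometric series. □

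### 3.5 Proofs of the main results

*Proof of Theorem 3.2.* Dividing by $L$, smoothing and subtracting a constant, we may assume that $g\in\mathcal C(1)$ is smooth and that $M(g,r)=0$. In the first case of Lemma 3.4 there is nothing more to prove.

In the second case, let $h=g_\lambda$ with $\lambda=43(1+r)$. This function is $\min(\ell,\lambda)$-Lipschitz, and $M(h,r)\le0$. Hence $\mathrm{gap}(g,r)\le\mathrm{gap}(h,r)+129$. If $r<1$, Lemma 3.3 bounds this by a constant. If $r\ge1$, then $\lambda\le Ar$, and Proposition 3.7(b) gives
$$\mathrm{gap}(h,r)\le\tfrac12\log\big(1+\min(r\ell,Ar^2)\big)+C. \qquad □$$

*Proof of Theorem 3.1.* We first claim that, for $g\in\mathcal C(L)$ and $r\ge1$,
$$\mathrm{gap}(g,r)\le\mathrm{gap}(\tilde g,r/2)+CL.\tag{10}$$
Normalize $g$ as above. In the first case of Lemma 3.4, the claim holds because gaps are nonnegative. In the second case, Proposition 3.7(a) and $h\le g$ give
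$$Q(h,r)\le\tfrac34M(h,r)+Q(\tilde h,r/2)+C_0\le Q(\tilde g,r/2)+C_0=\mathrm{gap}(\tilde g,r/2)+C_0 .$$
This proves (10).

Now let $g$ be any convex function. We may assume $\omega:=\omega_g(1)<\infty$. Adding independent Gaussian vectors shows that
$$\omega_g\big(\sqrt{s^2+t^2}\big)\le\omega_g(s)+\omega_g(t).$$
In particular, $\mathbb Eg(w+sG)$ is finite for all $s$, and the sequence $4^{-k}\omega_g(2^k)$ is nonincreasing.

The function $f(w)=\mathbb Eg(w+G)$ is smooth and convex, and $g\le f\le g+\omega$. For fixed $w$, the function $u(s)=\mathbb Eg(w+sG)$ is convex. By the heat equation,
$$\Delta f(w)=u'(1)\le u(2)-u(1)\le4\omega.$$
So $f\in\mathcal C(L)$ for every $L>4\omega$. Replacing $g$ by $f$ changes $\mathrm{gap}(g,r)$ and $\mathrm{gap}(\tilde g,r/2)$ by at most $\omega$. Therefore (10) and Theorem 3.2 give
$$\mathrm{gap}(g,r)\le\begin{cases}\mathrm{gap}(\tilde g,r/2)+C\omega_g(1)&\text{if }r\ge1,\\ C\omega_g(1)&\text{if }r<1.\end{cases}$$
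Iterate this inequality, using $\omega_{\tilde g}(s)=\omega_g(2s)/4$. We obtain
$$\mathrm{gap}(g,r)\le C\sum_{k=0}^{k_0}4^{-k}\omega_g(2^k),$$
where $k_0\ge0$ is the least integer with $2^{k_0}>r$. If $k_0\ge1$, the last term is at most the preceding one and can be absorbed into the constant. □

## 4 Guarantees for lognormal durations

### 4.1 The load of one machine

**Theorem 4.1.** *Let $v\in\mathbb R^n_+$ and $K=\min(r^2,r/\sigma)$. For every $n$ and every correlation structure,*
$$\max_{d\in\mathcal D_r}v^Td\ \le\ \mathrm{VaR}_\alpha(v^Td)\ \le\ e^{C\sigma^2}(1+K)^{\sigma^2/2}\max_{d\in\mathcal D_r}v^Td .$$

*Proof.* Let $v\ne0$. The function $g(w)=\log v^Td(w)$ is convex and $\sigma$-Lipschitz. By Jensen's inequality,
$$\mathbb Eg(w+sG)\le\log\sum_jv_jd_j(w)e^{s^2\|a_j\|^2/2}\le g(w)+\frac{\sigma^2s^2}2.$$
Apply Theorem 3.2 with $L=\sigma^2$ and $\ell=\sigma$. □

Denote the factor in Theorem 4.1 by $\kappa_0$. A chance constraint $\mathbb P[v^Td\le T]\ge1-\alpha$ then implies the robust constraint with right-hand side $T$. Conversely, it is implied by the robust constraint with right-hand side $T/\kappa_0$. For fixed $\sigma$, the factor grows only like $(\log\frac1\alpha)^{\sigma^2/4}$ as $\alpha\to0$.

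### 4.2 The cost of an allocation

The overtime cost has kinks, so we need Theorem 3.1. Let
$$\hat F(x,z;d)=\sum_mc^o_mz_m\max\Big(\sum_jx_{jm}d_j,\ T_m\Big)$$
be the total staffed time, priced at the overtime rates. The difference $F-\hat F$ does not depend on $d$.

**Theorem 4.2.** *Let $\kappa=\exp\big(C(\sigma+\sigma^2\log(2+r))\big)$. For all $n$ and $p$, all correlations and every allocation,*
$$0\le\mathrm{VaR}_\alpha(F(x,z;d))-F^*(x,z)\le(\kappa-1)\max_{d\in\mathcal D_r}\hat F(x,z;d).$$
*If $c^f_m\ge\beta c^o_mT_m$ for all $m$, where $0<\beta\le1$, then every optimal solution of (1) minimizes the value-at-risk up to the factor $1+(\kappa-1)/\beta$.*

*Proof.* Sums and maxima of log-convex functions are log-convex, so $g(w)=\log\hat F(x,z;d(w))$ is convex.

Fix $w$, and put $X_j=e^{sa_j^TG}$. Passing from $w$ to $w+sG$ multiplies the load of a nonempty machine by a convex combination of the $X_j$, with deterministic weights. The corresponding term of $\hat F$ is multiplied by at most the same combination of the variables $\max(1,X_j)$. For $a\ge0$,
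$$\mathbb E\max(1,e^{aZ})=\tfrac12+e^{a^2/2}\Phi(a)\le e^{a+a^2/2}.$$
Jensen's inequality therefore gives $\omega_g(s)\le\sigma s+\sigma^2s^2/2$. By Theorem 3.1, $0\le\mathrm{gap}(g,r)\le\log\kappa$, which proves the first claim.

Under the cost assumption, $\hat F\le F/\beta$. Hence $F^*\le\mathrm{VaR}_\alpha(F)\le(1+(\kappa-1)/\beta)F^*$ for every allocation. The second claim follows. □

The case $\beta=1$ includes extensible bin packing, and the ratio is then $\kappa$.

### 4.3 Sharpness

**Proposition 4.3.** *(a) If $K=\min(r^2,r/\sigma)$ exceeds a universal constant, there is a finite sum $S$ of jointly lognormal variables, with log-variances $\sigma^2$, such that*
$$\log\frac{\mathrm{VaR}_\alpha(S)}{\max_{\mathcal D_r}S}\ge\frac{\sigma^2}2\big(\log K-\log\log K-C\big).$$

*(b) For all $r,\sigma>0$, there are allocations in instances with $\beta=1$ for which $\mathrm{VaR}_\alpha(F)/F^*$ tends to $\mathbb E\max(1,e^{\sigma Z})\ge1+\sigma/\sqrt{2\pi}$.*

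*Proof.* (a) Choose an even integer $D$ with
$$\frac{r^2}K\log K\le D\le\frac{2r^2}K\log K.$$
Then $\max(1,r\sigma)\log K\le D\le r^2$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^D$, and consider first the continuous sum
$$S(w)=\mathbb Ee^{\sigma\Theta^Tw}=e^{\psi(\|w\|)}.$$
The function $\psi$ is increasing. The identity $\Delta S=\sigma^2S$ reads
$$(t^{D-1}\psi')'=t^{D-1}\big(\sigma^2-(\psi')^2\big).$$
Integration gives $\psi'(t)\le\sigma^2t/D$. Substituting this bound and integrating again,
$$\psi'(t)\ge\frac{\sigma^2t}D\Big(1-\frac{\sigma^2t^2}{D^2}\Big).$$

Define $\rho$ by $\rho^2=r^2+(D-2)\log(r^2/D)\in[r^2,2r^2]$. The tail formula for the $\chi^2$ distribution gives
$$\mathbb P[\|G\|>\rho]\ge e^{-\rho^2/2}\frac{(\rho^2/2)^{D/2-1}}{(D/2-1)!}\ge e^{-\rho^2/2}\Big(\frac{r^2}D\Big)^{D/2-1}=e^{-r^2/2}>\alpha .$$
Consequently,
$$\mathrm{gap}(\log S,r)\ge\psi(\rho)-\psi(r)\ge\frac{\sigma^2}2\Big(1-\frac2{\log K}\Big)\Big(1-\frac2{\log^2K}\Big)\log\frac K{2\log K},$$
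which is of the required form.

Finally, round $\Theta$ to a finite $\epsilon$-net of the sphere. This changes $\log S(w)$ by at most $\sigma\epsilon\|w\|$. The law of $S(G)$ has a continuous distribution function that is strictly increasing on its support. So both the quantile and the maximum converge as $\epsilon\to0$.

(b) Take $n$ independent jobs $d_j=e^{\sigma G_j}$, each on its own machine, with $T_m=c^f_m=c^o_m=1$. Then $F=\sum_j\max(1,d_j)$, and $F/n\to\mathbb E\max(1,e^{\sigma Z})$ in probability. On the other hand, the Cauchy–Schwarz inequality gives
$$n\le F^*\le n+\sigma re^{\sigma r}\sqrt n.\tag{11}$$
Let $n\to\infty$. □

Part (a) shows that the exponent in Theorem 4.1 is optimal. Multiplying $\log S$ by $L/\sigma^2$, with $\sigma=L/\ell$, shows the same for the coefficient $L/2$ in Theorem 3.2.

A sum is also the cost of one machine with $T_1=c^f_1=0$. So, for $\sigma\le1$ and $\beta=1$, parts (a) and (b) together show that the supremum of $\log(\mathrm{VaR}_\alpha(F)/F^*)$ has order exactly $\sigma+\sigma^2\log(2+r)$.

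### 4.4 Choice of the parameter r

The radius in [16] solves $P_n(r)=1-\alpha$, where
$$P_n(r)=\Phi(r)^n-\big(\Phi(r)-\tfrac12\big)^n+2^{-n}\,\mathbb P[\chi^2_n\le r^2].$$
Lemma 3.4 of that report identifies $P_n(r)$ with the probability that independent durations are dominated by a scenario of $\mathcal D_r$. This event is $\{\|G^+\|\le r\}$, and the formula does not hold for $n\ge3$. For instance, it counts the point $(0.9r,0.9r,-1)$, which is not dominated.

The guarantee in Proposition 3.5 of [16] fails as well. Since $P_n(r)\ge\Phi(r)^n-2^{-n}$, the proposed radius is $O(\sqrt{\log n})$. Take one machine with $T_1=c^f_1=0$ and $c^o_1=1$, and independent jobs $d_j=e^{\sigma G_j}$. As in (11), the robust value is $n(1+o(1))$. The cost, however, is $ne^{\sigma^2/2}(1+o(1))$ in probability. So the probability that the robust value bounds the cost tends to zero.

Theorem 4.2 supplies a valid replacement: keep $r=\Phi^{-1}(1-\alpha)$ and add a margin. The convergence condition $r\sigma<\sqrt2$ of the fixed-point algorithm in [16], which concerns independent durations, then no longer involves $n$. At $\alpha=0.05$ it holds whenever $\sigma\le0.85$.

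## 5 Extension: makespan objectives

The makespan on parallel machines is a maximum of nonnegative linear forms. So is the length of a project with fixed precedence constraints, where each form corresponds to a path.

**Proposition 5.1.** *Let $Y(d)=\max_{i\le P}v_i^Td$, with nonzero $v_i\in\mathbb R^n_+$. Then*
$$0\le\log\frac{\mathrm{VaR}_\alpha(Y)}{\max_{\mathcal D_r}Y}\le C\big(\sigma\sqrt{\log P}+\sigma^2\log(2+r)\big).$$

*Proof.* The function $g=\log Y(d(\cdot))$ is convex. Each ratio $R_i=v_i^Td(w+sG)/v_i^Td(w)$ is a convex combination of the variables $e^{sa_j^TG}$. Hence $\mathbb ER_i^q\le e^{q^2\sigma^2s^2/2}$ for $q\ge1$, and
$$\mathbb Eg(w+sG)-g(w)\le\frac1q\log\sum_i\mathbb ER_i^q\le\frac{\log P}q+\frac{q\sigma^2s^2}2 .$$
Choosing $q=1+\sqrt{2\log P}/(\sigma s)$ gives $\omega_g(s)\le\sigma s\sqrt{2\log P}+\sigma^2s^2/2$. Apply Theorem 3.1. □

## 6 Managerial implications

First, the radius can be chosen from the risk level alone. Under the cost assumption of Theorem 4.2, the quality guarantee does not deteriorate as cases or rooms are added.

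Second, at this radius the robust value is a lower bound on the value-at-risk of every allocation. It should not be used as a budget without a margin.

Third, the relative margin depends on the decision. For small $\sigma$ and a fixed risk level, it is $O(\sigma^2)$ for the load of one room. For the total cost of many rooms, a margin of order $\sigma$ can be necessary.

## 7 Conclusion

The upper quantiles of a convex function of a Gaussian vector are determined by its maxima over balls, up to an error controlled by its smoothing modulus. For lognormal data, this gives a counterpart of the exact correspondence between ellipsoids and Gaussian chance constraints. It holds for arbitrary correlations, and its leading term is sharp.

Some limitations remain. The universal constants in our proofs are too large to provide numerical margins. Lemma 3.3 gives the explicit factor $\exp(\sigma^2/2+\sqrt{2r\sigma^3})$ for a single load, but its growth in $r$ is not optimal. The upper and lower bounds for the logarithm of the optimal factor differ by $O(\sigma^2\log\log K)$ for large $K$. Finally, we have not addressed the complexity of solving (1) for correlated durations.

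## Appendix A Proof of Lemma 3.4

We first prove an exact comparison with the $\chi^2$ distribution. For integer $D$, equality holds when $2f$ is the squared norm of an orthogonal projection of rank $D$.

**Theorem A.1.** *Let $f$ be smooth and convex, with $f(w)\le\|w\|^2/2$ and $\Delta f\le D$. Then $\mathbb Ee^{\theta f(G)}\le(1-\theta)^{-D/2}$ for $0<\theta<1$.*

*Proof.* Write $y=\nabla f(w)$. Convexity gives $f(w)+y^T(y-w)\le f(y)\le\|y\|^2/2$, so
$$f(w)\le w^Ty-\|y\|^2/2.$$
For $k,s>0$ with $ks<1$, let $W(k,s)=\log\mathbb Ee^{kf(\sqrt sG)}$. Let $\langle\cdot\rangle$ denote expectation under the law of $w=\sqrt sG$, tilted by $e^{kf}$. The gradient of $f$ grows at most linearly, so we may differentiate and integrate by parts:
$$\partial_kW=\langle f\rangle,\qquad \partial_sW=\frac k{2s}\langle w^Ty\rangle=\frac k2\big\langle\Delta f+k\|y\|^2\big\rangle .$$
It follows that
$$\partial_kW+\Big(\frac1{k^2}-\frac{2s}k\Big)\partial_sW\le\frac D{2k}.$$
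Put $k_0=\theta(1-\theta)$ and $s(k)=(k-k_0)/k^2$. Then $ks(k)<1$ and $s'(k)=1/k^2-2s(k)/k$. Moreover $s(k_0)=0$ and $s(\theta)=1$. Integrating along this curve,
$$W(\theta,1)\le k_0f(0)+\frac D2\log\frac\theta{k_0}\le-\frac D2\log(1-\theta).\qquad □$$

*Proof of Lemma 3.4.* Since $0\preceq\nabla^2g\preceq I$, the gradient of $g$ is $1$-Lipschitz. The convex function $g$ attains its maximum over $B_r$ at a point $w^*=r\nu$ with $\|\nu\|=1$. At this point, $\nabla g(w^*)=a\nu$ for some $a\ge0$.

*Case 1: $a\ge40(1+r)$.* The function $R(v)=g(w^*+v)-a\nu^Tv$ is convex, and $0\le R(v)\le\|v\|^2/2$. Write $G-w^*=X\nu+G'$, where $X+r$ is standard normal and $G'$ is an independent standard Gaussian vector in $\nu^\perp$. By convexity of $R$,
$$g(G)\le aX+X^2+Y,\qquad Y:=\tfrac12R(2G')\ge0.$$
Theorem A.1, applied on $\nu^\perp$ to $f(v)=R(2v)/4$ with $D=1$ and $\theta=1/2$, gives $\mathbb Ee^{Y/4}\le\sqrt2$.

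Suppose that $g(G)>24$ and $|X|\le a/2$. If $X\ge0$, then $\frac32aX>24-Y$. If $X<0$, then $\frac12aX>24-Y$. In both cases, $aX>16-2Y$.

Put $\tau=8\Lambda(r)/a\le1$. By (3) and Jensen's inequality,
$$\mathbb P[aX>16-2Y]\le\bar\Phi(r)\,\mathbb Ee^{-\tau(2-Y/4)}\le\bar\Phi(r)\big(\sqrt2\,e^{-2}\big)^\tau\le e^{-\tau}\bar\Phi(r).$$
Next, $a/2-2r\ge0.45a$ and $\Lambda(r)\ge3/4$. Another application of (3) gives
$$\mathbb P[|X|>a/2]\le2\bar\Phi(a/2-r)\le2e^{-a/3}\bar\Phi(r)\le e^{-a/6}\bar\Phi(r)\le e^{-1/\tau}\bar\Phi(r).$$
The two bounds sum to at most $\bar\Phi(r)$. Hence $Q(g,r)\le24$.

*Case 2: $a<40(1+r)$.* Then $\|\nabla g(0)\|\le40(1+r)+r\le\lambda$, so $g_\lambda$ is defined. The standard inequality for convex functions with $1$-Lipschitz gradient gives
$$\mathbb E\|\nabla g(G)-\nabla g(0)\|^2\le2\,\mathbb E\big[g(G)-g(0)-\nabla g(0)^TG\big]\le1 .$$
So the $1$-Lipschitz function $\|\nabla g\|$ has median at most $\|\nabla g(0)\|+2\le\lambda-(r+1)$. By isoperimetry and (3),
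$$\mathbb P[g(G)\ne g_\lambda(G)]\le\mathbb P\big[\|\nabla g(G)\|>\lambda\big]\le\bar\Phi(r+1)\le\tfrac12\bar\Phi(r).$$
Finally, $\Lambda(r)\ge(1+r)/3$, so (4) gives
$$\mathbb P[g_\lambda(G)>Q(g_\lambda,r)+129]\le e^{-1}\bar\Phi(r).$$
Adding the last two estimates yields $Q(g,r)\le Q(g_\lambda,r)+129$. □
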